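\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfC}{\mathbf C}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcO}{\mathcal O}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcV}{\mathcal V}
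\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Sharp Sensor Count for Output Feedback Stopping in Controller--Stopper Games with Smooth Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many functions of the state the stopper must observe in order to play a controller--stopper game as well as with full state feedback. The drift and the rewards may be path-dependent. The volatility has rank at least $r\ge1$ and is a smooth function of the current state, of path functionals of finite variation, and of $m$ bounded parameters set by the controller. Put $\rho=\min(k,r)$. If $\rho k-\rho(\rho-1)/2>2m$, then exact continuous observation of a generic smooth $k$-dimensional output lets the stopper reproduce every feedback rule, under all controls at once. If the inequality fails and $k$ is below the state dimension, there is a volatility for which every smooth $k$-dimensional output loses value in some game. Thus about $2\sqrt m$ sensors suffice under non-degenerate noise, in any state dimension.

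We also show that the state can be recovered stably when the set of attainable covariances is convex and the path functionals are continuous, and that the duality given by control randomization can fail under output feedback.
\end{abstract}

\section{Introduction}

In a controller--stopper game, one player chooses a control $u$ in the equation
\begin{align}\label{eq:sde}
X^u_t=x_0+\int_0^t a(s,X^u,u_s)ds+\int_0^t\sigma(s,X^u,u_s)dW_s,\qquad t\in[0,T],
\end{align}
for a state in $\R^d$, and the other chooses the time $\tau$ at which play ends. In the zero-sum case the controller pays the stopper
\begin{align*}
J(u,\tau):=\E\Big[\psi(\tau,X^u)+\int_0^\tau f(s,X^u,u_s)ds\Big].
\end{align*}

Existence of a value has been proved in several formulations \cite{KZ,BH,BY,NZ,P1}. In each of them the stopper has access to the whole state, and in some also to the control. Perninge \cite{P2} showed that access to the control is superfluous, even for path-dependent and degenerate dynamics: the stopper attains the value with a feedback rule $\tau^F(X^u)$.

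This raises the question of whether she needs the state. Suppose that she installs $k$ sensors, described by a smooth map $h:\R^d\to\R^k$, and sees only the output $h(X^u)$. The sensors are chosen from the volatility model alone and must serve for all drifts and rewards. The controller knows $h$ and may steer so as to mislead her. How large must $k$ be?

Let the volatility have rank at least $r$, and let the controller act on it through $m$ real parameters, in the smooth manner specified in Definition~\ref{def:structure}. Set
\begin{align}\label{eq:N}
N(k,r):=\rho k-\frac{\rho(\rho-1)}2,\qquad \rho:=k\wedge r.
\end{align}
We prove that the answer is governed by the inequality
\begin{align}\label{eq:threshold}
N(k,r)>2m.
\end{align}
When it holds, for a generic $h$ every feedback rule coincides, under every control, with a single rule based on the output. When it fails and $k<d$, there is a volatility model for which no smooth $h$ preserves the value of all games. The threshold involves neither $d$ nor the number of parameters through which the drift is controlled. For instance, take a state with $100$ coordinates driven by independent noises, where the controller chooses the drift and, within a compact subinterval of $(0,\infty)$, each of the $100$ variances. Then $20$ sensors suffice.

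The number $N(k,r)$ is the dimension of the manifold of positive semidefinite $k\times k$ matrices of rank $\rho$. Two state paths with the same output must give it the same quadratic variation. This imposes at least $N(k,r)$ equations on the $2m$ parameters used along the two paths. The equations can still be solved at individual instants, and the task is to exclude their being solved throughout a time interval. One would like to differentiate them. However, the controls are only measurable, and the two paths come from different laws, so that Itô's formula is not available for the pair. The main step of our proof is a pathwise argument that justifies the differentiation.

\medskip
\noindent\textbf{Related work.}
That generic outputs determine the state of a deterministic system goes back to Aeyels \cite{Ae} and Takens \cite{Ta}. We use the jet transversality method of that theory, see Gauthier and Kupka \cite{GK}, and we express genericity by polynomial perturbations as in \cite{SYC}. The closest threshold result known to us is that of Busvelle and Gauthier \cite{BG}: for ordinary differential systems with one unknown function, identifiability is generic with three outputs, but not with one or two. Criteria for the observability of a given deterministic system with unknown inputs are developed in \cite{Ma}. Stochastic versions of Takens' theorem, such as \cite{SBDH,Ga}, work with delay coordinates. In filtering, it is known that the quadratic variation of an observation acts as a further observation \cite{JL,CKX}; there the law of the signal is given. In our setting the volatility is chosen by an opponent and the laws are typically mutually singular. We are not aware of an earlier sensor count in this setting.

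\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:prel} fixes the framework. Section~\ref{sec:main} states the two main theorems and reduces the first to a uniqueness property of paths, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:sharp} proves sharpness. Section~\ref{sec:appl} treats nonzero-sum games, stability and control randomization.

\section{Preliminaries}\label{sec:prel}

\subsection{Probabilistic setup and notation}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mcF,\Prob)$, with augmented filtration $\mathbb F$. Smooth means $C^\infty$, and $C$ denotes a constant that may change from line to line.
\begin{itemize}
\item $\bfC^n$ is the space of continuous paths $[0,T]\to\R^n$, with $\|\bx\|_t:=\sup_{s\le t}|\bx(s)|$ and uncompleted coordinate filtration $(\mathcal C_t)$. We write $h(\bx)$ for the path $t\mapsto h(\bx(t))$.
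\item $\mcU$ is the set of $\mathbb F$-progressively measurable processes with values in a compact subset $U$ of a Euclidean space.
\item $\mcT^n$ is the set of maps $\tau:\bfC^n\to[0,T]$ with $\{\tau\le t\}\in\mathcal C_t$ for all $t$. Elements of $\mcT^d$ applied to the state are \emph{feedback rules}. Elements of $\mcT^k$ applied to the output are \emph{output rules}.
\item A smooth function is \emph{flat} at a point if it vanishes there together with all its derivatives.
\end{itemize}

\subsection{Assumptions}

By a \emph{game} we mean data $(x_0,U,a,\sigma,f,\psi)$ that satisfy the following conditions.

\begin{ass}\label{ass:game}
The coefficients are progressively measurable. The maps $a,\sigma$ have linear growth and are Lipschitz in the path, uniformly in $(t,u)$. They are continuous in $u$, uniformly over $t$ and bounded sets of paths. The rewards $f,\psi$ have polynomial growth. On bounded sets of paths, $f$ is uniformly continuous in $(\bx,u)$, uniformly in $t$, and $\psi$ is uniformly continuous in $(t,\bx(\cdot\wedge t))$.
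\end{ass}

Only the volatility is required to have further structure.

\begin{defn}\label{def:structure}
A \emph{volatility model with $m$ parameters} is a pair $(\Sigma,\Theta)$, where $\Sigma:\R^d\times\R^\ell\times\R^m\to\R^{d\times d}$ is smooth, $\Theta\subset\R^m$ is nonempty and compact, and $\ell,m\ge0$. It has \emph{rank at least $r$} if $\rank\Sigma\ge r$ on $\R^d\times\R^\ell\times\Theta$. We put $A:=\Sigma\Sigma^\top$. A game is \emph{based on} $(\Sigma,\Theta)$ if
\begin{align*}
\sigma(t,\bx,u)=\Sigma\big(\bx(t),\xi(t,\bx),\vartheta(t,\bx,u)\big)
\end{align*}
for progressively measurable maps $\xi$ and $\vartheta$, where $\vartheta$ takes values in $\Theta$ and $\xi(\cdot,\bx)$ is c\`adl\`ag and of finite variation for every $\bx$.
\end{defn}

The components of $\xi$ may include time, running maxima, running integrals and moving averages.

\subsection{The game with state feedback}

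The amounts that the stopper can guarantee with feedback rules and with output rules are
\begin{align*}
v:=\sup_{\tau^F\in\mcT^d}\inf_{u\in\mcU}J\big(u,\tau^F(X^u)\big),\qquad
v^h:=\sup_{\tau^O\in\mcT^k}\inf_{u\in\mcU}J\big(u,\tau^O(h(X^u))\big).
\end{align*}
Since $\bx\mapsto\tau^O(h(\bx))$ is a feedback rule, $v^h\le v$.

In the randomized game of \cite{P1,P2}, the control in \eqref{eq:sde} is replaced by a step process. This process jumps to the marks of an independent Poisson random measure whose intensity on $U$ is finite and has full support. Denote the resulting state by $X^\mcR$. The controller multiplies the intensity by a bounded predictable factor $\nu\ge0$, which defines a measure $\Prob^\nu\ll\Prob$. The expected reward under $\Prob^\nu$ is denoted $J^\mcR(\nu,\tau)$.

\begin{thm}[{\cite[Theorems 2.5 and 3.1, Lemma 3.3]{P2}}]\label{thm:known}
Let $U\subset\R^d$. Then $v=\inf_u\sup_\tau J(u,\tau)$, where $\tau$ ranges over the $\mathbb F$-stopping times in $[0,T]$. The supremum defining $v$ is attained by the rule $\tau^{F,*}$ that stops when the dynamic value first equals $\psi$. Moreover,
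\begin{align*}
v=\inf_\nu\sup_\tau J^\mcR(\nu,\tau)=\inf_\nu J^\mcR\big(\nu,\tau^{F,*}(X^\mcR)\big),
\end{align*}
where $\tau$ now ranges over the stopping times of the filtration of $W$ and the Poisson measure.
\end{thm}

This result identifies $v$ as the value of the game. Our proofs use it only in Section~\ref{sec:appl}.

\section{Controller--stopper games with output feedback}\label{sec:main}

A smooth map $h:\R^d\to\R^k$ is called \emph{sufficient} for $(\Sigma,\Theta)$ if $v^h=v$ in every game based on $(\Sigma,\Theta)$. Let $\mcP$ be the finite-dimensional space of polynomial maps $\R^d\to\R^k$ of degree at most $4(d+\ell)+3$.

\begin{thm}\label{thm:suff}
Let $(\Sigma,\Theta)$ have $m$ parameters and rank at least $r\ge1$, and suppose that $N(k,r)>2m$. For every smooth $h_0:\R^d\to\R^k$ and Lebesgue-almost every $p\in\mcP$, the map $h=h_0+p$ has the following property. For each $x_0\in\R^d$ and $\tau^F\in\mcT^d$ there is a $\tau^O\in\mcT^k$ such that
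\begin{align}\label{eq:replicate}
\tau^O(h(X^u))=\tau^F(X^u),\qquad\Prob\text{-a.s.},
\end{align}
for every game based on $(\Sigma,\Theta)$ that starts at $x_0$ and every $u\in\mcU$. In particular, $h$ is sufficient.
\end{thm}

\begin{thm}\label{thm:sharp}
Let $1\le k<d$, $1\le r\le d$ and $N(k,r)\le2m$. There is a volatility model with $m$ parameters, in which $\Sigma$ depends on $\theta$ only and has rank $r$ on $\Theta$, such that no smooth $h:\R^d\to\R^k$ is sufficient.

For each $h$, the game with $v^h<v$ can be taken Markovian, with $U=\Theta$, $f=0$ and bounded Lipschitz $a$ and $\psi$. If $r\ge k$, one can take $a=0$.
\end{thm}

The identity map is always sufficient, so the two theorems determine the number of sensors in the worst case over volatility models.

\begin{cor}
Let $1\le r\le d$. The least $k\ge1$ such that every volatility model with $m$ parameters and rank at least $r$ admits a sufficient $h:\R^d\to\R^k$ is
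\begin{align*}
d\wedge\min\{k\ge1:N(k,r)>2m\}.
\end{align*}
This equals $d\wedge\min\{k\ge1:k(k+1)>4m\}$ for $r=d$, and $d\wedge(2m+1)$ for $r=1$.
\end{cor}

Theorem~\ref{thm:suff} rests on a statement about individual paths. An \emph{input} is a pair $(\xi,\theta)$, where $\xi:[0,T]\to\R^\ell$ is c\`adl\`ag and of finite variation and $\theta:[0,T]\to\Theta$ is measurable. Consider a continuous semimartingale $X=x_0+\int_0^\cdot b_sds+M$ on any complete filtered probability space, with $\langle M\rangle=\int_0^\cdot c_sds$. We call $X$ \emph{compatible} with $(\Sigma,\Theta)$ if $|b_t|+|c_t|\le C(1+\|X\|_t^2)$ and, for almost every $\omega$, there is an input with $c_t=A(X_t,\xi_t,\theta_t)$ for a.e.\ $t$. Every controlled state in a game based on $(\Sigma,\Theta)$ is compatible.

\begin{prop}\label{prop:key}
Under the hypotheses of Theorem~\ref{thm:suff}, there is an analytic (Suslin) set $\mcG\subset\bfC^d$, depending only on $(\Sigma,\Theta)$, with the following properties.
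\begin{enumerate}[(i)]
\item Every compatible semimartingale has its path in $\mcG$ almost surely.
\item For every smooth $h_0$ and almost every $p\in\mcP$, the map $h=h_0+p$ satisfies: if $\bx,\bx'\in\mcG$, $t>0$ and $h(\bx)=h(\bx')$ on $[0,t]$, then $\bx=\bx'$ on $[0,t]$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Take $h$ as in (ii) and let $\mcG_0:=\{\bx\in\mcG:\bx(0)=x_0\}$. On $\mcG_0$, (ii) holds for $t=0$ as well. Consider the Polish space of pairs $(t,\by)\in[0,T]\times\bfC^k$ with $\by=\by(\cdot\wedge t)$. Say that two pairs \emph{conflict} if their times differ and their paths agree up to the smaller time. This is a symmetric Borel relation. Hence, if $B$ is analytic, so is the set $B^\sharp$ of pairs that conflict with some element of $B$.

The set
\begin{align*}
S:=\big\{\big(\tau^F(\bx),h(\bx)(\cdot\wedge\tau^F(\bx))\big):\bx\in\mcG_0\big\}
\end{align*}
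is analytic. It contains no conflict. Indeed, if $t=\tau^F(\bx)<\tau^F(\bx')$ and the outputs agree on $[0,t]$, then $\bx=\bx'$ on $[0,t]$, which forces $\tau^F(\bx')\le t$.

Disjoint analytic sets can be separated by a Borel set \cite[Theorem 14.7]{Ke}. Choose a Borel $B_1\supset S$ disjoint from $S^\sharp$. By symmetry $S\cap B_1^\sharp=\emptyset$, so there is a Borel $B_2\supset S$ disjoint from $B_1^\sharp$. The Borel set $B:=B_1\cap B_2$ contains $S$ and contains no conflict.

For each $\by\in\bfC^k$ there is thus at most one $t$ with $(t,\by(\cdot\wedge t))\in B$. Let $\tau^O(\by)$ be this $t$, or $T$ if there is none. Injective Borel images of Borel sets are Borel \cite[Theorem 15.1]{Ke}, so $\tau^O$ is Borel. For $t<T$, membership of $\by$ in $\{\tau^O\le t\}$ depends only on $\by(\cdot\wedge t)$. Therefore $\tau^O\in\mcT^k$. By construction,
\begin{align}\label{eq:pathwise}
\tau^O(h(\bx))=\tau^F(\bx)\qquad\text{for all }\bx\in\mcG_0.
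\end{align}
Now (i) gives \eqref{eq:replicate}, and hence $v^h\ge v$.
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{sec:proof}

The proof has three steps.
\begin{enumerate}
\item We define $\mcG$ by a pathwise version of the quadratic variation.
\item We show that equations which hold along such paths, for measurable parameters, also hold to infinite order along a smooth curve.
\item We show that, for almost every $p$, no such curve exists for the equations satisfied by two distinct paths with the same output.
\end{enumerate}

\subsection{A set of paths carrying all controlled laws}

Let $\mcD_j$ be the partition of $[0,T)$ into half-open intervals of length $\Delta_j:=T2^{-j}$. Denote the two halves of $I\in\mcD_j$ by $I^-$ and $I^+$. For a continuous path $\bx$ and $t\in I$, put
\begin{align*}
\delta_j\bx(t):=\sqrt{\frac3{\Delta_j}}\,\frac2{\Delta_j}\Big(\int_{I^+}\bx\,ds-\int_{I^-}\bx\,ds\Big),\qquad
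o_j\bx(t):=\Delta_j^{-1/2}\sup_{s,s'\in I}|\bx(s)-\bx(s')|.
\end{align*}
Then $|\delta_j\bx|\le\sqrt3\,o_j\bx$. Call $\bx$ \emph{moderate} if $\sup_j\|o_j\bx\|_{L^4(0,T)}<\infty$. Let $\mcG$ be the set of moderate $\bx\in\bfC^d$ for which there is an input $(\xi,\theta)$ with
\begin{align}\label{eq:qv}
\delta_j\bx\,(\delta_j\bx)^\top\rightharpoonup A(\bx,\xi,\theta)\qquad\text{weakly in }L^2(0,T).
\end{align}
For a moderate path it is enough to test \eqref{eq:qv} against indicators of dyadic intervals.

\begin{lem}\label{lem:G}
The set $\mcG$ is analytic and satisfies part (i) of Proposition~\ref{prop:key}.
\end{lem}

\begin{proof}
The defining conditions are countably many Borel conditions on $(\bx,\xi,\theta)$ in the product of $\bfC^d$, the Skorokhod space and $L^1([0,T];\Theta)$. So $\mcG$ is the projection of a Borel set.

Let $X$ be compatible. We show that, almost surely, $X$ is moderate and $\delta_jX(\delta_jX)^\top\rightharpoonup c$. By stopping at exits from balls we may assume that $b$ and $c$ are bounded. Suppose that the variables $Z_I$ are $\mcF_{\sup I}$-measurable, with second moments bounded uniformly over all dyadic $I$. For a dyadic interval $I_0$, orthogonality shows that
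\begin{align*}
\sum_{I\in\mcD_j,\ I\subset I_0}\Delta_j\big(Z_I-\E[Z_I\,|\,\mcF_{\inf I}]\big)
\end{align*}
has second moment $O(2^{-j})$. It therefore tends to zero almost surely.

First let $Z_I$ be the value of $(o_jX)^4$ on $I$. The Burkholder--Davis--Gundy inequality bounds both its second moment and its conditional mean. Hence $X$ is moderate.

Next, let $\varphi_I$ be the symmetric tent function of height one on $I$. On $I$ we have $\delta_jM=\sqrt{3/\Delta_j}\int_I\varphi_I\,dM$. Thus
\begin{align*}
Z_I:=\delta_jM(\delta_jM)^\top-\frac3{\Delta_j}\int_I\varphi_I^2(s)c_s\,ds
\end{align*}
has conditional mean zero and bounded second moment. The functions $\sum_{I\in\mcD_j}3\varphi_I^2$ are bounded and have mean one on each $I\in\mcD_j$, so they converge weakly to $1$. It follows that $\int_{I_0}\delta_jM(\delta_jM)^\top dt\to\int_{I_0}c_t\,dt$ almost surely. Finally, $|\delta_jX-\delta_jM|\le C\Delta_j^{1/2}$.
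\end{proof}

\subsection{Differentiation with measurable parameters}

This subsection is deterministic. Fix a dyadic interval $I_0$, a moderate vector-valued path $z$, a moderate scalar path $y$ and a c\`adl\`ag vector-valued path $\xi$ of finite variation. Assume that
\begin{align}\label{eq:cov}
\delta_jz\,\delta_jy\rightharpoonup V\qquad\text{weakly in }L^2(I_0),
\end{align}
and put $\zeta:=(z,\xi)$. The covariation density $V$ will play the role of a velocity of $z$.

The next lemma compares times at which a measurable parameter has nearly the same value. We find enough such pairs by selecting a scale at which little entropy is gained. This device is familiar from local entropy averages \cite{HS} and from the entropy decrement argument \cite{Tao}.

\begin{lem}\label{lem:tangent}
Let $E\subset I_0$ be measurable, and let $\eta$ (vector-valued) and $L$ (matrix-valued) be bounded measurable functions on $E$. Suppose that for each $K\in\mathbb N$ there is a $C_K$ with
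\begin{align}\label{eq:flat}
|L_t(\zeta_s-\zeta_t)|\le C|\zeta_s-\zeta_t|^2+C_K|\eta_s-\eta_t|^K,\qquad s,t\in E.
\end{align}
Then $L_t(V_t,0)=0$ for a.e.\ $t\in E$.
\end{lem}

\begin{proof}
Set $L=0$ outside $E$, and let $L^z$ be the block of $L$ that acts on $z$. Fix $K$ and a large integer $n\ge K$. Label each $t\in E$ by the cube that contains $\eta_t$ in a grid of mesh $2^{-2n/K}$. Give all points of $I_0\setminus E$ one additional label.

Let $\lambda$ be the label of a uniformly distributed point of $I_0$, and let $D_j\in\mcD_j$ be the interval containing that point. The entropy of $\lambda$ is at most $Cn/K$, with $C$ independent of $n$ and $K$. The chain rule for mutual information gives
\begin{align*}
\sum_{j=n}^{2n-1}\operatorname{MI}(\lambda;D_{j+1}\,|\,D_j)\le Cn/K.
\end{align*}
Choose $j\in[n,2n)$ whose term is at most $C/K$. This term is the average relative entropy of the law of the label on a half $I^\pm$ with respect to its law on $I\in\mcD_j$. By Pinsker's inequality, the total variation distance between the laws of the label on $I^-$ and on $I^+$ is at most $CK^{-1/2}$ on average over $I\subset I_0$.

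Couple these two laws maximally, and then sample a time in each half given its label. This yields a random triple $(I,t^-,t^+)$ with the following properties:
\begin{itemize}
\item $I$ is uniform among the intervals of $\mcD_j$ in $I_0$;
\item given $I$, the time $t^\pm$ is uniform on $I^\pm$;
\item the labels of $t^-$ and $t^+$ agree with probability at least $1-CK^{-1/2}$.
\end{itemize}
Put $(Z,\Xi):=\Delta_j^{-1/2}(\zeta_{t^+}-\zeta_{t^-})$. If the labels agree, then either $L_{t^-}=0$, or both times lie in $E$ and \eqref{eq:flat} applies. Since $\Delta_j^{-1/2}\le C2^n$, in both cases
\begin{align*}
|L_{t^-}(Z,\Xi)|\le C\Delta_j^{1/2}|(Z,\Xi)|^2+C_K'2^{-n},
\end{align*}
where $C_K'$ does not depend on $n$.

Choose $n=n(K)$ with $C_K'2^{-n}\le1/K$ and let $K\to\infty$, so that $j=j(K)\to\infty$. The variables $Z$ are bounded in $L^4$ because $z$ is moderate. Also $\E|\Xi|\le C\Delta_j^{1/2}$, because $\xi$ has finite variation. Hence $L^z_{t^-}Z\to0$ in probability, and therefore in $L^2$.

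Let $\bar L_j$ be the function obtained by averaging $L^z$ over each interval of $\mcD_j$. By martingale convergence, $\bar L_j\to L^z$ in $L^4(I_0)$. The density of $t^-$ is at most $2/|I_0|$, so $\bar L_j(t^-)Z\to0$ in $L^2$ as well. Now $\bar L_j(t^-)$ depends only on $I$, and $\E[Z\,|\,I]$ is the value of $\delta_jz/\sqrt3$ on $I$. Conditioning on $I$ gives $\bar L_j\delta_jz\to0$, and then $L^z\delta_jz\to0$, in $L^2(I_0)$ along $j=j(K)$.

Multiplying by $\delta_jy$, we get $L^z\delta_jz\,\delta_jy\to0$ in $L^1(I_0)$ along this sequence. By \eqref{eq:cov}, the weak limit is $L^zV$.
\end{proof}

Let $\Phi$ and $\mcV$ be smooth maps on an open set $\mcO$ of points $w=(z,\xi,\theta)$, with $\mcV$ taking values in the $z$-space. A \emph{formal solution} of $(\Phi,\mcV)$ is a smooth curve $\bar w(s)=(\bar z(s),\bar\xi,\bar\theta(s))$ in $\mcO$, defined near $s=0$ and with $\bar\xi$ constant, such that
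\begin{align*}
\Phi(\bar w(s))\quad\text{and}\quad\frac{d\bar z}{ds}(s)-\mcV(\bar w(s))\qquad\text{are flat at }s=0.
\end{align*}

\begin{lem}\label{lem:formal}
Let $t\mapsto\theta_t$ be measurable and put $w_t:=(z_t,\xi_t,\theta_t)$. Suppose that $w_t\in\mcO$, $\Phi(w_t)=0$ and $V_t=\mcV(w_t)$ for all $t$ in a set $E\subset I_0$ of positive measure. Then $(\Phi,\mcV)$ has a formal solution.
\end{lem}

\begin{proof}
We shrink $E$ several times, always keeping its measure positive. Among the embedded submanifolds of $\mcO$ that contain $w_t$ for a set of $t\in E$ of positive measure, choose one, $\mathcal M$, of least dimension. We may assume that $w_t\in\mathcal M$ on $E$. Minimality has the following consequence.
\begin{quote}
$(*)$ If $F$ is smooth on an open subset of $\mathcal M$, then $F$ is flat at $w_t$ for a.e.\ $t\in E$ with $F(w_t)=0$.
\end{quote}
Indeed, in a chart, each non-flat zero of a scalar $F$ lies in one of the countably many hypersurfaces $\{\partial^\gamma F=0,\ d\partial^\gamma F\ne0\}$. Each of these is visited at a null set of times in $E$.

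Let $\pi$ be the restriction to $\mathcal M$ of $(z,\xi,\theta)\mapsto(z,\xi)$. We may assume that $d\pi(w_t)$ has the same rank $n_0$ for all $t\in E$, and that the same $n_0$ components of $\pi$ have independent differentials at these points. Use these components as the first coordinates $\alpha$ of a chart $(\alpha,\eta)$ of $\mathcal M$. Countably many such charts suffice, so we may assume that all $w_t=(\alpha_t,\eta_t)$, $t\in E$, lie in a compact box of one chart. After reordering its components,
\begin{align*}
\pi(\alpha,\eta)=(\alpha,g(\alpha,\eta)).
\end{align*}
Any of $\alpha$, $\eta$ and $g$ may have dimension zero.

The rank condition says that $\partial_\eta g(w_t)=0$ on $E$. By $(*)$, we may assume that $\partial_\eta g$ is flat at all these points. For $s,t\in E$, Taylor's formula at $w_s$ and at $w_t$, respectively, gives
\begin{align*}
|g(\alpha_s,\eta_s)-g(\alpha_s,\eta_t)|&\le C_K|\eta_s-\eta_t|^K,\\
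|g(\alpha_s,\eta_t)-g(\alpha_t,\eta_t)-\partial_\alpha g(w_t)(\alpha_s-\alpha_t)|&\le C|\alpha_s-\alpha_t|^2.
\end{align*}
Thus \eqref{eq:flat} holds with $L_t=(-\partial_\alpha g(w_t),\mathrm{Id})$. Split $(\mcV,0)=(\mcV^\alpha,\mcV^g)$ in the same way as $\pi$. By Lemma~\ref{lem:tangent}, the function $\varrho:=\mcV^g-\partial_\alpha g\,\mcV^\alpha$ vanishes at $w_t$ for a.e.\ $t\in E$. By $(*)$, there is a $t\in E$ such that both $\varrho$ and $\Phi|_{\mathcal M}$ are flat at $w_t$.

Solve $d\alpha/ds=\mcV^\alpha(\alpha,\eta_t)$ with $\alpha(0)=\alpha_t$, and let $\bar w(s):=(\alpha(s),\eta_t)\in\mathcal M$. Then $\Phi(\bar w)$ and
\begin{align*}
\frac d{ds}\pi(\bar w)-(\mcV(\bar w),0)=(0,-\varrho(\bar w))
\end{align*}
are flat at $0$. In particular, the $\xi$-component of $\bar w$ differs from a constant by a flat function. Replacing it by that constant gives a formal solution.
\end{proof}

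\subsection{Excluding two paths with the same output}

We now double the variables. Write $z=(x,x')\in\R^{2d}$ and $w=(x,x',\xi,\xi',\theta,\theta')$. Let $P,P'\in\R^{k\times d}$ be further variables, standing for $Dh(x)$ and $Dh(x')$. A \emph{test system} consists of an open set $\mcO$ of triples $(w,P,P')$ and smooth maps
\begin{align*}
\Phi:\mcO\to\R^N,\qquad\mcV=(\mcV_1,\mcV_2):\mcO\to\R^d\times\R^d,
\end{align*}
such that $N>2m$ and, everywhere on $\mcO$,
\begin{align*}
x\ne x',\qquad\mcV_1\ne0,\qquad\partial_P\Phi\text{ is onto}.
\end{align*}
Substituting $P=Dh(x)$ and $P'=Dh(x')$ gives maps $\Phi^h,\mcV^h$ on an open set $\mcO^h$ of points $w$.

\begin{lem}\label{lem:generic}
Fix a test system and a smooth $h_0$. For almost every $p\in\mcP$, the pair $(\Phi^h,\mcV^h)$ with $h=h_0+p$ has no formal solution.
\end{lem}

\begin{proof}
Let $n:=2(d+\ell)$. Let $\beta\in\R^{n+2m(n+1)}$ list an initial point $z(0)=(x,x')$, constants $(\xi,\xi')$, and the coefficients of a polynomial curve $(\theta,\theta')(s)$ of degree at most $n$. The pairs $(p,\beta)$ with $w(0)\in\mcO^h$ form an open set. For such a pair, solve $dz/ds=\mcV^h(w)$ near $s=0$ and put
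\begin{align*}
F_i(p,\beta):=\frac{d^i}{ds^i}\Big|_{s=0}\Phi^h(w(s)),\qquad i=0,\dots,n.
\end{align*}
The map $F=(F_0,\dots,F_n)$ is smooth. The Taylor coefficients of a formal solution give a $\beta$ with $F(p,\beta)=0$.

We claim that $\partial_pF$ is onto. The $i$th derivative of $z$ at $0$ involves derivatives of $h$ at $x$ and $x'$ of order at most $i$, and $F_i$ involves those of order at most $i+1$. Perturb $p$ in a direction $q$ whose derivatives vanish up to order $n+1$ at $x'$ and up to order $i$ at $x$. Then $F_0,\dots,F_{i-1}$ do not change, and the directional derivative of $F_i$ is
\begin{align*}
\partial_P\Phi\big[D^{i+1}q(x)(\mcV_1,\dots,\mcV_1,\,\cdot\,)\big].
\end{align*}
In linear coordinates with $\mcV_1$ as first basis vector, the matrix in brackets has the columns $\partial_1^i\partial_aq(x)$, $a=1,\dots,d$. These are distinct partial derivatives, and they can be prescribed freely with $q\in\mcP$. To see this, let $l$ be an affine function with $l(x')=0\ne l(x)$. The products $q=l^{n+2}\tilde q$ with $\deg\tilde q\le n+1$ have degree at most $2n+3=4(d+\ell)+3$. Their derivatives vanish up to order $n+1$ at $x'$, and they realize every Taylor polynomial of order $n+1$ at $x$.

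Since $\partial_P\Phi$ is onto, the claim follows from this triangular structure. Consequently $F^{-1}(0)$ is empty or a manifold of dimension
\begin{align*}
\dim\mcP+n-(N-2m)(n+1)<\dim\mcP.
\end{align*}
Its projection to $\mcP$ has Lebesgue measure zero.
\end{proof}

Only finitely many test systems are needed. Replacing $r$ by $r\wedge k$, we assume that $r\le k$. Abbreviate $A=A(x,\xi,\theta)$ and $A'=A(x',\xi',\theta')$. Let $P_i\in\R^d$ be the transpose of the $i$th row of $P$, and let $e_1,\dots,e_d$ be the standard basis.

Take $\mcI\subset\{1,\dots,k\}$ and $\mcS\subset\{1,\dots,d\}$ with $|\mcI|+|\mcS|=r$. Let $\mcO$ be the set on which $x\ne x'$ and the $r$ vectors
\begin{align}\label{eq:indep}
AP_i\quad(i\in\mcI),\qquad Ae_a\quad(a\in\mcS)
\end{align}
are linearly independent. On $\mcO$ the matrix $(P_i^\top AP_j)_{i,j\in\mcI}$ is invertible, because $A$ is positive semidefinite. Hence there is a unique $\tilde e_a\in e_a+\operatorname{span}\{P_i:i\in\mcI\}$ with $P_i^\top A\tilde e_a=0$ for all $i\in\mcI$, and it depends smoothly on the variables. Let $\Phi$ have the components
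\begin{align}
&P_i^\top AP_j-(P_i')^\top A'P_j', && i,j\in\mcI,\ i\le j,\label{eq:c1}\\
&P_i^\top AP_j-(P_i')^\top A'P_j', && i\in\mcI,\ j\notin\mcI,\label{eq:c2}\\
&\tilde e_a^\top AP_j, && a\in\mcS,\ j\notin\mcI.\label{eq:c3}
\end{align}
If $\mcI\ne\emptyset$, put $\mcV:=(AP_i,A'P_i')$ with $i=\min\mcI$. If $\mcI=\emptyset$, put $\mcV:=(Ae_a,0)$ with $a=\min\mcS$.

This is a test system. Indeed, $\mcV_1\ne0$ by \eqref{eq:indep}. With $n_1:=|\mcI|$, the number of components is
\begin{align*}
\frac{n_1(n_1+1)}2+(k-n_1)r=N(k,r)+\frac{(r-n_1)(r-n_1-1)}2>2m.
\end{align*}
The components \eqref{eq:c1} involve only the rows of $P$ in $\mcI$. Their derivative in these rows is onto, because the vectors $AP_i$ are independent. With those rows fixed, the $r$ components in \eqref{eq:c2}--\eqref{eq:c3} with a given $j$ are affine functions of $P_j$. Their gradients $AP_i$ and $A\tilde e_a$ are independent. Thus $\partial_P\Phi$ is onto.

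\begin{proof}[Proof of Proposition~\ref{prop:key}]
In view of Lemma~\ref{lem:G}, only (ii) remains. Take $p$ outside the null sets of Lemma~\ref{lem:generic} for all pairs $(\mcI,\mcS)$. If (ii) fails, there are $\bx,\bx'\in\mcG$ and a dyadic interval $I_0$ on which $\bx(t)\ne\bx'(t)$ and $\by:=h(\bx)=h(\bx')$. Evaluate $A,A',P,P'$ along these paths and their inputs.

By Taylor's formula, $|\delta_j\by-P\delta_j\bx|\le C\Delta_j^{1/2}(o_j\bx)^2$. The factor $\Delta_j^{1/2}o_j\bx$ tends to zero uniformly, so $\delta_j\by-P\delta_j\bx\to0$ in $L^4(I_0)$. Likewise $\delta_j\by-P'\delta_j\bx'\to0$. Applying \eqref{eq:qv} to each path separately gives
\begin{align}
PAP^\top&=P'A'(P')^\top&&\text{a.e.\ on }I_0,\label{eq:match}\\
\delta_j(\bx,\bx')\,\delta_j\by^i&\rightharpoonup(AP_i,A'P_i')&&\text{weakly in }L^2(I_0).\label{eq:vel}
\end{align}
No covariation between $\bx$ and $\bx'$ is needed here.

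At a time where \eqref{eq:match} holds, choose $\mcI$ of size $r\wedge\rank(AP^\top)$ such that the vectors $AP_i$, $i\in\mcI$, are independent. As $\rank A\ge r$, we can then choose $\mcS$ so that the vectors \eqref{eq:indep} are independent. The components \eqref{eq:c1} and \eqref{eq:c2} vanish by \eqref{eq:match}. If $\mcS\ne\emptyset$, then every $AP_j$ lies in the span of the $AP_i$, $i\in\mcI$, so \eqref{eq:c3} vanishes too. One pair $(\mcI,\mcS)$ therefore satisfies these conditions on a set of times of positive measure.

If $\mcI\ne\emptyset$, then \eqref{eq:vel} allows us to apply Lemma~\ref{lem:formal} with $z=(\bx,\bx')$ and $y=\by^i$, $i=\min\mcI$. If $\mcI=\emptyset$, then $\Phi$ and $\mcV$ do not involve the primed variables. In this case, replace $\bx'$ by a constant outside the range of $\bx$ and take $y=\bx^a$, $a=\min\mcS$. By \eqref{eq:qv}, \eqref{eq:cov} then holds with $V=(Ae_a,0)$, and Lemma~\ref{lem:formal} applies again. In both cases we obtain a formal solution, contrary to the choice of $p$.
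\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We first construct the volatility model. Given $h$, we then couple two controlled states so that they separate while their outputs agree, and we reward the stopper for telling them apart.

\subsection{The volatility model}

Let $\rho=k\wedge r$, and let $P\in\R^{k\times d}$ have rank $k$. Consider affine maps $S,S':\R^m\to\R^{d\times r}$ whose values have rank $r$ on the closed unit ball. We say that $(S,S')$ \emph{masks} $P$ if the map
\begin{align*}
(\theta,\theta',R)\mapsto PS(\theta)-PS'(\theta')R\in\R^{k\times r},\qquad|\theta|,|\theta'|<1,\quad R\in O(r),
\end{align*}
has a zero at which its derivative is onto, $\rank PS(\theta)=\rho$ and $S(\theta)\ne S'(\theta')R$.

Every such $P$ is masked by some pair. Choose $S_0\in\R^{d\times r}$ of rank $r$ with $\rank PS_0=\rho$. Since $k<d$, there is an arbitrarily small $E_0\in\R^{d\times r}\setminus\{0\}$ with $PE_0=0$. The linear map $\Gamma\mapsto PS_0\Gamma$ on skew-symmetric $r\times r$ matrices has a kernel of dimension $\binom{r-\rho}2$. Its image therefore has codimension
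\begin{align*}
kr-\binom r2+\binom{r-\rho}2=N(k,r)\le2m.
\end{align*}
Choose small $E_1,\dots,E_{2m}$ such that the matrices $PE_i$, together with this image, span $\R^{k\times r}$. Then
\begin{align*}
S(\theta):=S_0+\sum_{i=1}^m\theta_iE_i,\qquad S'(\theta'):=S_0+E_0+\sum_{i=1}^m\theta_i'E_{m+i}
\end{align*}
masks $P$, with the zero $(0,0,\mathrm{Id})$.

By the implicit function theorem, the matrices masked by a given pair form an open set. This set is invariant under left multiplication by invertible matrices. The matrices with orthonormal rows form a compact set, so finitely many pairs suffice to mask all $P$ of rank $k$.

Place these finitely many affine maps on disjoint translates of the closed unit ball, and let $\Theta$ be the union of the translates. Append $d-r$ zero columns and extend smoothly to $\R^m$. This defines $\Sigma$. From now on $U=\Theta$ and $\sigma(t,\bx,u)=\Sigma(u)$.

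\subsection{Two controls with the same output}

Let $h$ be smooth, and let $x_0$ be a point where $Dh$ has maximal rank. Take a maximal family of components of $h$ with independent differentials at $x_0$. Add coordinate functions to obtain $g:\R^d\to\R^k$ with $\rank Dg(x_0)=k$. By the constant rank theorem, $h$ is a function of $g$ near $x_0$.

One of our pairs masks $Dg(x_0)$. By the implicit function theorem, there are a small open ball $B$ centered at $x_0$ and smooth maps $\theta,\theta':\bar B\times\bar B\to\Theta$ and $R:\bar B\times\bar B\to O(d)$ with
\begin{align}\label{eq:mask}
Dg(x)\Sigma(\theta)=Dg(x')\Sigma(\theta')R,\qquad\Sigma(\theta)\ne\Sigma(\theta')R.
\end{align}
Here $R$ has been extended by the identity on the last $d-r$ coordinates. We take $B$ so small that, on $\bar B$, $h$ is a function of $g$ and $Dg$ has rank $k$, and so that $Dg(x')\Sigma(\theta')$ has rank $\rho$ throughout.

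Let $c(x,u)\in\R^k$ have the components $\frac12\tr(A(u)D^2g^i(x))$, and let ${}^+$ denote the Moore--Penrose inverse. Define a drift $a$ and a map $\beta:\bar B\times\bar B\to\R^d$ by
\begin{align*}
&a:=0,&&\beta:=\big(Dg(x')\Sigma(\theta')\big)^+\big(c(x,\theta)-c(x',\theta')\big),&&\text{if }r\ge k,\\
&a(x,u):=-Dg(x)^+c(x,u),&&\beta:=0,&&\text{if }r<k.
\end{align*}
Extend $\theta,\theta',R,\beta$ and $a$ to all $x,x'\in\R^d$ by composing with the nearest-point projection onto $\bar B$. They are then bounded and Lipschitz. Starting from $X_0=X_0'=x_0$ and $W'_0=0$, solve
\begin{align*}
dX=a(X,\theta)dt+\Sigma(\theta)dW,\qquad dX'=a(X',\theta')dt+\Sigma(\theta')dW',\qquad dW':=R\,dW+\beta\,dt,
\end{align*}
where $\theta,\theta',R,\beta$ are evaluated at $(X,X')$. Then $X=X^u$ for the control $u:=\theta(X,X')\in\mcU$.

By the theorems of L\'evy and Girsanov, $W'$ is a Brownian motion under a measure $\Prob'\sim\Prob$. Since $dW=R^\top(dW'-\beta\,dt)$, the pair $(X,X')$ also solves a Lipschitz equation driven by $W'$. Hence $\theta'(X,X')$ is a non-anticipative functional of $W'$. Applying this functional to $W$ gives a control $u'\in\mcU$ such that $X^{u'}$ has, under $\Prob$, the law that $X'$ has under $\Prob'$.

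Let $\kappa>0$ be the exit time of $(X,X')$ from $B\times B$, capped at $T$. By It\^o's formula and \eqref{eq:mask}, $g(X)$ and $g(X')$ have the same martingale part up to $\kappa$. The choice of $a$ and $\beta$ makes their drifts agree. Therefore
\begin{align}\label{eq:same}
h(X_t)=h(X'_t),\qquad t\le\kappa.
\end{align}
By the second part of \eqref{eq:mask}, $X-X'$ has strictly increasing quadratic variation. So, almost surely, $X_t\ne X'_t$ for some $t\in(0,\kappa)$. Using continuity, rational times and disjoint rational balls, we find $0<t_1<t_2<T$ and a Lipschitz $\chi:\R^d\to[0,1]$ such that
\begin{align*}
H:=\big\{\kappa>t_2,\ \chi(X_t)=1\text{ and }\chi(X'_t)=0\text{ for all }t\in[t_1,t_2]\big\}
\end{align*}
has positive probability. Put $\gamma:=\E[(1\wedge d\Prob'/d\Prob)\mathbf 1_H]>0$.

\subsection{The reward}

For $0<\eps<t_2-t_1$, let $b_1,b_2$ be tent functions of height one, with disjoint supports in $[t_1,t_1+\eps]$ and peaks at $s_1<s_2$. Set $f=0$ and
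\begin{align*}
\psi(t,\bx):=b_1(t)\min\{1,2\chi(\bx(t))\}+b_2(t)\min\{1,2-2\chi(\bx(t))\}\in[0,1].
\end{align*}
Consider the feedback rule that stops at $s_1$ if $\chi(\bx(s_1))\ge1/2$, and at $s_2$ otherwise. It earns at least $1-2|\chi(\bx(s_2))-\chi(\bx(s_1))|$. The coefficients of the state equation are bounded, so
\begin{align*}
v\ge1-C\sqrt\eps,
\end{align*}
with $C$ independent of $\eps$.

Now let $\tau^O\in\mcT^k$, and put $\tau:=\tau^O(h(X))$ and $\tau':=\tau^O(h(X'))$. By \eqref{eq:same}, on $H$ either $\tau=\tau'$ or both times exceed $t_2$. In either case $\psi(\tau,X)+\psi(\tau',X')\le1$ on $H$. Hence
\begin{align*}
\E[1-\psi(\tau,X)]+\E^{\Prob'}[1-\psi(\tau',X')]\ge\gamma.
\end{align*}
Against one of the controls $u,u'$, the rule $\tau^O$ thus earns at most $1-\gamma/2$. So $v^h\le1-\gamma/2$. As $\gamma$ does not depend on $\eps$, we have $v^h<v$ for small $\eps$. \qed

\section{Applications}\label{sec:appl}

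\subsection{First-contact rules and nonzero-sum games}

The identity \eqref{eq:replicate} does not involve the rewards, and it continues to hold after any deviation by the controller. It therefore transfers equilibria as well as values.

\begin{cor}
Let $(\Sigma,\Theta)$ and $h$ be as in Theorem~\ref{thm:suff}. Consider a game based on $(\Sigma,\Theta)$, possibly with different rewards for the two players, and let $\tau^F,\tau^O$ be related by \eqref{eq:replicate}. For $\eps\ge0$, the pair $(u,\tau^F)$ is an $\eps$-Nash equilibrium of the game with feedback rules if and only if $(u,\tau^O)$ is one of the game with output rules. In the zero-sum case with $U\subset\R^d$, the game with output rules has a value and an optimal rule.
\end{cor}

\begin{proof}
Each rule of either kind has a counterpart of the other kind that gives both players the same payoffs against every control. This proves the first assertion. For the second, apply \eqref{eq:replicate} to $\tau^{F,*}$. By Theorem~\ref{thm:known}, the resulting output rule guarantees $v$, and the upper value with output rules is at most $v$.
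\end{proof}

In particular, the $\eps$-Nash equilibria of \cite[Proposition 5.1]{P2} can be played with these $k$ sensors.

\subsection{Stable recovery of the state}

Theorem~\ref{thm:suff} uses the output at arbitrarily fine time scales. Under a convexity condition, finitely many readings give any prescribed accuracy, uniformly over the controls. We obtain no rate.

\begin{prop}
Let $(\Sigma,\Theta)$ and $h$ be as in Proposition~\ref{prop:key}(ii), and suppose that $A(x,\xi,\Theta)$ is convex for all $(x,\xi)$. Consider a game based on $(\Sigma,\Theta)$ in which $(t,\bx)\mapsto\xi(t,\bx)$ is continuous. For every $t\in[0,T]$ and $\eps>0$ there are times $t_1,\dots,t_n\in[0,t]$ and a bounded Lipschitz map $\phi$ such that
\begin{align*}
\sup_{u\in\mcU}\E\big|X^u_t-\phi\big(h(X^u_{t_1}),\dots,h(X^u_{t_n})\big)\big|<\eps.
\end{align*}
Since $\phi$ is Lipschitz, the bound persists under sufficiently small errors in the readings.
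\end{prop}

\begin{proof}
Consider the laws of $(X^u,\int_0^\cdot a\,ds,\int_0^\cdot\sigma\sigma^\top ds)$ for $u\in\mcU$. By linear growth and Kolmogorov's criterion they are tight, and each moment of the supremum norm is bounded over them. Their closed convex hull $\mathcal K$ is thus weakly compact and has the same moment bounds.

Let $(X,B,Q)$ be the canonical process and $M:=X-x_0-B$. Under every law in $\mathcal K$, we have $(X_0,B_0,Q_0)=(x_0,0,0)$, and $M$ and $MM^\top-Q$ are martingales. Moreover, almost surely, for all $s<s'$ and $\Gamma\in\R^{d\times d}$,
\begin{align*}
|B_{s'}-B_s|+|Q_{s'}-Q_s|&\le C\int_s^{s'}(1+\|X\|_q^2)\,dq,\\
\tr\big(\Gamma(Q_{s'}-Q_s)\big)&\le\int_s^{s'}\max_{\theta\in\Theta}\tr\big(\Gamma A(X_q,\xi(q,X),\theta)\big)\,dq.
\end{align*}
Indeed, the inequalities define a closed set of paths, and the martingale properties pass to mixtures and, by the moment bounds, to weak limits. By convexity, the density of $Q$ lies in $A(X_s,\xi(s,X),\Theta)$ for a.e.\ $s$. A measurable selection of $\theta$ along each path shows that $X$ is compatible. Hence $X\in\mcG_0$ almost surely.

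By Proposition~\ref{prop:key}(ii), on each compact subset of $\mcG_0$ the value $\bx(t)$ is a continuous function of $h(\bx)|_{[0,t]}$. By inner regularity, under each $\mathbb Q\in\mathcal K$ the variable $X_t$ is therefore almost surely a measurable function of $h(X)|_{[0,t]}$. It follows that
\begin{align*}
\inf_\phi\E^{\mathbb Q}|X_t-\phi(h(X))|=0,
\end{align*}
where $\phi$ ranges over the vector space of bounded Lipschitz functions of finitely many readings in $[0,t]$. The expectation is convex in $\phi$ and continuous in the supremum norm. It is affine and continuous in $\mathbb Q$ on the compact convex set $\mathcal K$. Sion's minimax theorem \cite{Si} now gives $\inf_\phi\sup_{\mathbb Q\in\mathcal K}\E^{\mathbb Q}|X_t-\phi(h(X))|=0$.
\end{proof}

\subsection{A duality gap for control randomization}

By Theorem~\ref{thm:known}, the original and the randomized game have the same value under state feedback. This can fail under output feedback. Define
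\begin{align*}
v^{\mcR,h}:=\sup_{\tau^O\in\mcT^k}\inf_\nu J^\mcR\big(\nu,\tau^O(h(X^\mcR))\big).
\end{align*}

\begin{cor}
There are a uniformly elliptic Markovian game in $\R^2$, with zero drift and a scalar control, and a polynomial $h:\R^2\to\R$ such that $v^h<v^{\mcR,h}=v$.
\end{cor}

\begin{proof}
Take $(\Sigma,\Theta)$ from Theorem~\ref{thm:sharp} with $d=r=2$ and $k=m=1$. Since $\R^{2\times2}\setminus\{0\}$ is connected, we may take the extension of $\Sigma$ to $\R$ to be nowhere zero.

Regard the argument of $\Sigma$ as a variable $\xi$ of finite variation. This gives a second volatility model, with $\ell=1$, no parameters and rank at least one. As $N(1,1)>0$, we can choose a scalar polynomial $h$ that satisfies Proposition~\ref{prop:key}(ii) for the second model. For this $h$, Theorem~\ref{thm:sharp} supplies a game based on the first model with $a=0$ and $v^h<v$. We view its control set as a subset of $\R^2$.

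The randomized control has finitely many jumps, so $X^\mcR$ is compatible with the second model. By \eqref{eq:pathwise}, there is an output rule with $\tau^O(h(X^\mcR))=\tau^{F,*}(X^\mcR)$ almost surely under $\Prob$, and hence under every $\Prob^\nu$. The two representations of $v$ in terms of $J^\mcR$ in Theorem~\ref{thm:known} give $v^{\mcR,h}=v$.
\end{proof}

\end{document}
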